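\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{On central and non-central limit theorems for power variations of
Ginzburg--Landau chains approximating the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
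\maketitle

\begin{abstract}
We study a one-dimensional Ginzburg--Landau chain in equilibrium, with a uniformly convex potential of bounded curvature. Its scaling limit is the stochastic heat equation. The chain has $N$ particles per unit length and is observed at $m$ equidistant sites and $n$ equidistant times in the unit square, where $m^2/n\to0$ and $n\le N^{2-\eps}$. If the slopes have a non-zero third cumulant, the centred power variations obey the central limit theorem of the limit equation if and only if $mn=o(N)$. In this case, and when the mean slope is unknown, no estimator of the diffusivity has a better minimax rate than $N^{-1/2}$. For an even potential, mean slope zero and a non-zero fourth cumulant, the condition is $mn=o(N^2)$, and a non-Gaussian limit appears beyond it.
\end{abstract}

\section{Introduction and main results}\label{sec:1}

In many applications a stochastic partial differential equation (SPDE) is an effective description. It arises as the scaling limit of a large nonlinear system and is accurate only above some microscopic scale. High-frequency statistics, however, draws its information from the smallest observed scales. It is therefore a basic question how many observations can be used before inference based on the SPDE goes wrong. Convergence of the system to the SPDE does not answer it, since it concerns a fixed number of observations.

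For the \emph{stochastic heat equation}
\begin{equation}\label{eq:heat}
\partial_tX_t(x)=\frac{\vartheta}{2}\partial_{xx}X_t(x)+\sigma\dot W(t,x),\qquad x\in\R,
\end{equation}
and its versions on an interval, estimators based on power variations in time were analysed in \cite{CH,BT20,Chong}. Bibinger and Trabs \cite{BT19} prove a central limit theorem for general power variations of \eqref{eq:heat} at $m$ sites and $n$ times. Its rate is $\sqrt{mn}$, provided that the time step is small compared with the squared distance of the sites. Hildebrandt and Trabs treat other sampling regimes \cite{HT21} and reaction terms \cite{HT23}, and Chong \cite{Chong2} treats multiplicative coloured noise. In all these works the data solve the SPDE exactly. On the other hand, \eqref{eq:heat} is known to describe the equilibrium fluctuations of many particle systems, see Zhu \cite{Zhu} for the model below and Peligrad and Sethuraman \cite{PS} for the current in an exclusion process. For related models, rates of convergence for macroscopic observables are obtained in \cite{GMN,GK}. We are not aware of a limit theorem for power variations of such a system in which the numbers of particles and of observations grow together.

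This note determines the range of validity of the central limit theorem from \cite{BT19} for a nonparametric class of nonlinear systems, and identifies the limit outside this range. Let $U\in C^2(\R)$ satisfy $0<\inf U''\le\sup U''<\infty$. The \emph{Ginzburg--Landau chain}
\begin{equation}\label{eq:chain}
dY_t(z)=\tfrac12\big(U'(\eta_t(z))-U'(\eta_t(z-1))\big)\,dt+\sigma\,dB_t(z),\qquad \eta_t(z):=Y_t(z+1)-Y_t(z),\quad z\in\Z,
\end{equation}
with independent Brownian motions $B(z)$, models an interface, or a polymer with anharmonic bonds. It has a unique strong solution among sequences of subexponential growth. For $\alpha\in\R$, let $\nu_\alpha$ be the law under which the slopes $\eta(z)$ are independent with density proportional to $\exp((\lambda u-U(u))/\sigma^2)$, where $\lambda=\lambda(\alpha)$ is chosen such that their mean is $\alpha$. These laws are reversible for $(\eta_t)$, see \cite{Zhu,FS}. We assume throughout that the chain is in the equilibrium $\nu_\alpha$. We write $\kappa_j=\kappa_j(\alpha)$ for the $j$th cumulant of $\eta(0)$ and set $\vartheta=\vartheta(\alpha):=\sigma^2/\kappa_2$. As $N\to\infty$, the field
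\[
X^N_t(x):=N^{-1/2}\big(Y_{N^2t}(\lfloor Nx\rfloor)-Y_0(0)-\alpha\lfloor Nx\rfloor\big)
\]
converges in finite-dimensional distributions to the solution of \eqref{eq:heat} with stationary increments,
\[
X_t(x):=\sigma\int_{\R^2}\big(G(t-s,x-y)-G(-s,-y)\big)\dot W(ds,dy),\qquad G(t,x):=\frac{e^{-x^2/(2\vartheta t)}}{\sqrt{2\pi\vartheta t}}\one_{\{t>0\}}.
\]
We observe the chain at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=1/n$, and at the sites $x_k=k/m$, $1\le k\le m$. The numbers $m$ and $n$ depend on $N$, and we assume that
\begin{equation}\label{eq:A}
N\to\infty,\qquad m^2/n\to0,\qquad n\le N^{2-\eps_0}\ \text{ for some }\eps_0>0.
\end{equation}
The second condition is the one from \cite{BT19}. The third keeps the time step above the microscopic time scale $N^{-2}$. For real $p\ge1$, the \emph{power variation} of a field $X$ is
\[
\bar V^p_{n,m}(X):=\frac1{mn}\sum_{i=1}^n\sum_{k=1}^m\bigg|\frac{\Delta_iX(x_k)}{\Delta_n^{1/4}}\bigg|^p,\qquad\Delta_iX(x):=X_{t_i}(x)-X_{t_{i-1}}(x),
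\]
and we abbreviate $\bar V_N:=\bar V^p_{n,m}(X^N)$. Let $\mu_p$ be the $p$th absolute moment of $\mathcal N(0,1)$, and let $\rho_p(a)$ be the covariance of the $p$th absolute powers of two jointly standard normal variables with correlation $a$. With $\varsigma:=(2/(\pi\vartheta))^{1/4}\sigma$, the limit and the asymptotic variance in \cite{BT19} are
\[
\Phi(\alpha):=\varsigma^p\mu_p,\qquad v_p:=\varsigma^{2p}\sum_{r\in\Z}\rho_p\Big(\tfrac12\sqrt{|r+1|}-\sqrt{|r|}+\tfrac12\sqrt{|r-1|}\Big).
\]
Two functionals of the distribution $\partial_xX$ will appear. Suppose that $m$ is constant or tends to infinity, and let $\varpi$ be the uniform distribution on $\{x_1,\dots,x_m\}$ or on $[0,1]$, respectively. With $\nabla_\delta X_t(x):=(X_t(x+\delta)-X_t(x-\delta))/(2\delta)$, define
\begin{equation}\label{eq:A12}
A_1:=\lim_{\delta\downarrow0}\int_0^1\!\!\int\nabla_\delta X_t(x)\,\varpi(dx)\,dt,\qquad
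A_2:=\lim_{\delta\downarrow0}\int_0^1\!\!\int_0^1\Big((\nabla_\delta X_t(x))^2-\frac{\kappa_2}{2\delta}\Big)dx\,dt.
\end{equation}
The covariance of $\partial_xX$ is $\kappa_2G(|t-s|,x-y)$. This kernel is locally square integrable and its time integral is continuous, so both limits exist in $L^2$ and have positive variance. The variable $A_1$ is Gaussian, whereas $A_2$ lies in the second Wiener chaos and is not Gaussian.

\begin{theorem}\label{thm:main}
Let $p\ge1$, assume \eqref{eq:A}, and let $m$ be constant or tend to infinity. Put $Z_N:=\sqrt{mn}\,(\bar V^p_{n,m}(X)-\Phi(\alpha))$. Then $(Z_N,A_1,A_2)\overset{d}{\to}(Z,A_1,A_2)$, where $Z\sim\mathcal N(0,v_p)$ is independent of $X$, and the chains can be coupled with $X$ such that the following holds.
\begin{enumerate}
\item[(i)] For every $\alpha\in\R$,
\[
\bar V_N-\E[\bar V_N]=\frac{Z_N}{\sqrt{mn}}+\frac{p\,\kappa_3\Phi(\alpha)}{4\kappa_2^2}\,\frac{A_1}{\sqrt N}+o_\P\Big(\frac1{\sqrt{mn}}+\frac1{\sqrt N}\Big).
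\]
\item[(ii)] If $U$ is even and $\alpha=0$, then
\[
\bar V_N-\E[\bar V_N]=\frac{Z_N}{\sqrt{mn}}+\frac{p\,\kappa_4\Phi(0)}{8\kappa_2^3}\,\frac{A_2}{N}+o_\P\Big(\frac1{\sqrt{mn}}+\frac1N\Big).
\]
\item[(iii)] For every $\eps>0$ we have $\E[\bar V_N]=\Phi(\alpha)+\OO\big((\sqrt n/N)^{1-\eps}\big)$. For $p=2$ this holds with $\eps=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $p\ge1$, assume \eqref{eq:A}, and consider the statement
\begin{equation}\label{eq:clt}
\sqrt{mn}\,\big(\bar V_N-\E[\bar V_N]\big)\overset{d}{\longrightarrow}\mathcal N(0,v_p).
\end{equation}
\begin{enumerate}
\item[(i)] If $\kappa_3\neq0$, then \eqref{eq:clt} holds if and only if $mn/N\to0$. For $p=2$ the same is true with $\Phi(\alpha)$ in place of $\E[\bar V_N]$. For general $p$, this replacement is allowed if $mn\le N^{1-\eps}$ for some $\eps>0$.
\item[(ii)] If $U$ is even, $\alpha=0$ and $\kappa_4\ne0$, then \eqref{eq:clt} holds if and only if $mn/N^2\to0$. If $mn/N^2\to\infty$, then $N(\bar V_N-\E[\bar V_N])$ converges in law to a non-zero multiple of $A_2$.
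\end{enumerate}
\end{corollary}

The function $\kappa_3$ is analytic in $\alpha$ and vanishes identically only if $U$ is quadratic. Thus, for every anharmonic potential in our class and all but isolated $\alpha$, the central limit theorem for the quadratic variation holds under \eqref{eq:A} exactly when the number of observations is of smaller order than the number of particles. The non-Gaussian regime in (ii) is compatible with \eqref{eq:A}, as the example $n\asymp N^{3/2}$, $m\asymp N^{2/3}$ shows. Our second result says that the saturation at the rate $\sqrt N$ is not a defect of power variations.

\begin{theorem}\label{thm:lower}
Let $U$ and $\sigma$ be known and let $\kappa_3(\alpha)\ne0$. There is $c>0$ such that, for all large $N$, every estimator $\hat\vartheta$ based on the complete record $\{Y_t(z)-Y_0(0):0\le t\le N^2,\ |z|\le N\}$ satisfies
\[
\sup_{|\alpha'-\alpha|\le N^{-1/2}}\P_{\alpha'}\big(|\hat\vartheta-\vartheta(\alpha')|\ge cN^{-1/2}\big)\ge\tfrac14.
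\]
Conversely, the estimator $\frac{2}{\pi}\sigma^4\big(\bar V^2_{N,1}(X^N)\big)^{-2}$, which uses $N+1$ observations of a single particle, has error $\OO_\P(N^{-1/2})$, locally uniformly in $\alpha$.
\end{theorem}

Formally, the increments near $(t,x)$ feel the local slope $\alpha+N^{-1/2}\partial_xX_t(x)$ instead of $\alpha$. Indeed, the two coefficients in Theorem~\ref{thm:main} are $\Phi'(\alpha)$ and $\Phi''(0)/2$. The nonlinearity thus acts as a stochastic viscosity. It disappears in the scaling limit, but its long-range correlations prevent it from being averaged out by a finer grid. Functionals such as $A_1$ and $A_2$ are known as limits of time integrals of a \emph{fixed} local function of the configuration, see Kipnis \cite{Kipnis}, Assing \cite{Assing} and Gon\c calves and Jara \cite{GJ13}. From this literature we take the variance bound of Kipnis and Varadhan \cite{KV} and the multiscale argument behind the second-order Boltzmann--Gibbs principle \cite{GJ14}, which was used for Ginzburg--Landau chains in \cite{DGP}. Our summands, in contrast, are path functionals of diverging range. The main additional task is to control their mean precisely enough to differentiate it in $\alpha$, which we do through a second-order expansion of the characteristic function of a particle's displacement. The fourth cumulant that enters this expansion has been computed non-rigorously, by macroscopic fluctuation theory, in \cite{GB}. We do not treat non-convex potentials or chains out of equilibrium. In the degenerate cases left out of Corollary~\ref{cor:iff}, Theorem~\ref{thm:main} gives only sufficient conditions for \eqref{eq:clt}.

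\section{Asymptotic analysis of the power variations of the chain}\label{sec:2}

Replacing $Y$ by $Y/\sigma$ and $U$ by $U(\sigma\,\cdot)/\sigma^2$, we assume from now on that $\sigma=1$. We write $A\lesssim B$ if $|A|\le CB$, where $C$ may depend on $U$ and on fixed exponents such as $p$ and $\eps_0$. All bounds are uniform for $\alpha$ in compact sets. A quantity is $\OO(t^{-\infty})$ if it is $\OO(t^{-j})$ for every $j$. The norms of $L^q$ and $\ell^q(\Z)$ are $\|\cdot\|_q$ and $|\cdot|_q$. We set $\bar\eta:=\eta-\alpha$ and $J_t:=Y_t(0)-Y_0(0)$. Since $\lambda'=\vartheta$ and $\kappa_j'=\kappa_{j+1}/\kappa_2$, we have
\begin{equation}\label{eq:der}
\vartheta'=-\frac{\kappa_3}{\kappa_2^3},\qquad\Phi'=\frac{p\,\kappa_3\Phi}{4\kappa_2^2},\qquad\text{and}\qquad\Phi''=\frac{p\,\kappa_4\Phi}{4\kappa_2^3}\ \text{ wherever }\kappa_3=0.
\end{equation}
The coupling in Theorem~\ref{thm:main} is the following. We drive \eqref{eq:chain} by
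\[
B_t(z)-B_s(z):=N^{3/2}\,\dot W\big((s/N^2,t/N^2]\times[z/N,(z+1)/N)\big)
\]
and start it at time $-N^4$ from slopes with law $\nu_\alpha$ which are independent of $\dot W$. Let $\F_s$ be generated by these slopes and by $\dot W$ up to time $s/N^2$. The analysis rests on the next four results, which are proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:coupling}
For all $q\ge1$ and $t\ge1$ we have $\|J_t\|_q\lesssim t^{1/4}$. Moreover,
\[
\sup_{|t|\le2,\,|x|\le2}\|X^N_t(x)-X_t(x)\|_2\lesssim N^{-1/2}\log N.
\]
\end{proposition}

For a single normalized increment this gives the error $n^{1/4}N^{-1/2}\log N$, which is much larger than the terms we have to identify. The error of the mean is smaller, roughly the square of this.

\begin{proposition}\label{prop:mean}
Let $\Phi_t(\alpha):=\E_\alpha[|J_t/t^{1/4}|^p]$. For every $\eps>0$, as $t\to\infty$,
\[
\Phi_t(\alpha)=\Phi(\alpha)+t^{-1/2}\beta_t(\alpha)+\OO\big(t^{-1/2+\eps}(\kappa_3(\alpha)^2+t^{-1/4})\big),
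\]
where the functions $\beta_t$ are bounded and Lipschitz on compact sets, uniformly in $t\ge1$. For $p=2$ this holds with $\eps=0$.
\end{proposition}

The following deterministic bound shows that perturbations spread diffusively.

\begin{lemma}\label{lem:stab}
Let $t\ge1$ and let $Y,Y'$ solve \eqref{eq:chain} on $[0,t]$ with continuous driving paths $B,B'$ of subexponential growth in $z$, which start at zero and agree at $z=0$. Then
\[
\sup_{s\le t}|Y_s(0)-Y'_s(0)|^2\lesssim\sum_ze^{-|z|/\sqrt t}\Big(|Y_0(z)-Y'_0(z)|^2+\int_0^t|B_s(z)-B'_s(z)|^2\,ds\Big).
\]
\end{lemma}

Averaging \eqref{eq:chain} shows that $\ell^{-1}\sum_{0\le z<\ell}(Y_t(z)-Y_0(z))\to0$ in $L^2$ as $\ell\to\infty$. Hence $J_t$ is a limit of linear functions of $\eta_t-\eta_0$, and it changes sign under time reversal. For $\xi\in\R$, reversibility therefore implies that
\[
T^\xi_tf(\eta):=\E\big[e^{\ii\xi J_t}f(\eta_t)\,\big|\,\eta_0=\eta\big]
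\]
is a self-adjoint contraction semigroup on $L^2(\nu_\alpha)$, with $\langle f,g\rangle:=\E[\bar fg]$. Its quadratic form is the closure, from smooth local functions, of
\[
\EE_\xi(f):=\frac12\sum_z\big\|\partial_zf+\ii\xi\one_{\{z=0\}}f\big\|_2^2,\qquad\partial_z:=\frac{\partial}{\partial\eta(z-1)}-\frac{\partial}{\partial\eta(z)}.
\]
Indeed, on smooth local functions this follows from It\^o's formula and integration by parts. Their closure contains the bounded functions that are Lipschitz for the norm $(\sum_ze^{-|z|}\eta(z)^2)^{1/2}$. By Gronwall's inequality the semigroup preserves this dense class, which is thus a form core.

Let $\Lambda_\ell:=\{-\ell,\dots,\ell-1\}$, $S_\ell:=\sum_{z\in\Lambda_\ell}\bar\eta(z)$ and $\Pi_\ell g:=\E[g\,|\,S_\ell]$. We call $g\in L^2(\nu_\alpha)$ \emph{$\ell$-local} if it depends only on the slopes in $\Lambda_\ell$. In this case $\Pi_{\ell'}\Pi_\ell g=\Pi_{\ell'}g$ for $\ell'\ge\ell$. We say that such a $g$ has \emph{rank at least $d$} if $\E[gS_\ell^j]=0$ for $0\le j<d$. Since the $\nu_\alpha$ form an exponential family, this means that $\alpha'\mapsto\E_{\alpha'}[g]$ and its derivatives of order less than $d$ vanish at $\alpha$. For weights $a\in\ell^2(\Z)$ we write $(a\star g)(\eta):=\sum_za(z)g(\eta(z+\cdot))$.

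\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(a)] If $g$ is $L$-local and has rank at least $d\in\{1,2,3\}$, then $\|\Pi_\ell g\|_2\lesssim(L/\ell)^{d/2}\|g\|_2$ for all $\ell\ge L$.
\item[(b)] Let $g$ be $\ell$-local and centred, and let the points in the support of $a$ have mutual distances at least $D$. Then $\|a\star g\|_2\lesssim(1+\ell/D)^{1/2}|a|_2\|g\|_2$. If $\Pi_\ell g=0$, then for all $f$ in the domain of $\EE_0$
\[
|\langle f,a\star g\rangle|\lesssim\ell\,(1+\ell/D)^{1/2}|a|_2\|g\|_2\,\EE_0(f)^{1/2}.
\]
\end{enumerate}
\end{lemma}

We now express the sampling scheme in microscopic units. Put
\[
\tau:=N^2/n,\qquad z_k:=\lfloor Nx_k\rfloor,\qquad K:=\lceil\tau^{1/8}\rceil,\qquad L:=\lceil\tau^{7/12}\rceil,\qquad s_i:=(i-K)\tau .
\]
By \eqref{eq:A} we have $\tau\ge N^{\eps_0}$, and $N/m\ge\sqrt\tau$ for large $N$. In particular, errors of order $\OO(\tau^{-\infty})$ in each summand are negligible. Note that $L$ exceeds $\sqrt{K\tau}$ by a positive power of $\tau$. For a function $g$ of the slopes, define the grid average
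\[
M(g):=\frac1{mn}\sum_{i=1}^n\sum_{k=1}^mg\big(\eta_{s_i}(z_k+\cdot)\big).
\]

\begin{corollary}\label{cor:M}
Let $g$ be $\ell$-local with $\ell\ge\sqrt\tau$. If $\Pi_\ell g=0$ or $\ell\ge N$, then
\[
\|M(g)\|_2\lesssim\frac\ell N\Big(\frac1m+\frac\ell N\Big)^{1/2}\|g\|_2 .
\]
\end{corollary}

\begin{proof}
For $\ell\ge N$ use $\|M(g)\|_2\le\|g\|_2$. Otherwise let $a:=m^{-1}\one_{\{z_1,\dots,z_m\}}$. The spectral theorem and the inequality $\sum_{j\in\Z}e^{-x\tau|j|}\le1+2/(x\tau)$ give
\[
\|M(g)\|_2^2=\frac1{n^2}\sum_{i,j}\big\langle a\star g,T^0_{|i-j|\tau}(a\star g)\big\rangle\le\frac{\|a\star g\|_2^2}n+\frac2{N^2}\sup_{\EE_0(f)\le1}|\langle f,a\star g\rangle|^2 .
\]
Apply Lemma~\ref{lem:proj}(b) with $D=N/(2m)$ and note that $1/n\le\ell^2/N^2$.
\end{proof}

The long-range dependence is carried by the prediction of a summand from $K$ steps earlier,
\[
\tilde g(\eta):=\E\Big[\big|(J_{K\tau}-J_{(K-1)\tau})/\tau^{1/4}\big|^p\,\Big|\,\eta_0=\eta\Big].
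\]
From now on, $g(\eta):=\tilde g(\eta\one_{\Lambda_L})$ denotes its $L$-local version, and $\gamma(\alpha'):=\E_{\alpha'}[g]$. Lemma~\ref{lem:stab}, the moment bound in Proposition~\ref{prop:coupling} and stationarity give, uniformly in $|\alpha'-\alpha|\le1$,
\begin{equation}\label{eq:loc}
\|g-\tilde g\|_{L^2(\nu_{\alpha'})}=\OO(\tau^{-\infty}),\qquad\|g\|_{L^2(\nu_{\alpha'})}\lesssim1,\qquad\gamma(\alpha')=\Phi_\tau(\alpha')+\OO(\tau^{-\infty}).
\end{equation}

\begin{corollary}\label{cor:gamma}
We have $\gamma'(\alpha)\to\Phi'(\alpha)$ and $\gamma''(\alpha)\lesssim\tau^{1/6}$. If $U$ is even, then $\gamma'(0)=0$ and $\gamma''(0)\to\Phi''(0)$.
\end{corollary}

\begin{proof}
For complex $u$ with $|u|\sqrt L$ small enough, $e^{uS_L}/\E_{\alpha'}[e^{uS_L}]$ is bounded in $L^2(\nu_{\alpha'})$. Cauchy's estimate, \eqref{eq:loc} and the smoothness of $\lambda(\cdot)$ thus give $\gamma^{(k)}\lesssim L^{k/2}$ near $\alpha$, for every $k$. Let $\delta:=\tau^{-5/16}$ and $I:=[\alpha-\delta,\alpha+\delta]$. For smooth $\Psi$ and $j<k$, Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ yield
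\begin{equation}\label{eq:interp}
|\Psi^{(j)}(\alpha)|\lesssim\delta^{-j}\sup_I|\Psi|+\delta^{k-j}\sup_I|\Psi^{(k)}|.
\end{equation}
We take $\Psi=\gamma-\Phi$ and $j\in\{1,2\}$. Since $\delta\sqrt L\lesssim\tau^{-1/48}$, the last term tends to zero if $k$ is large. By Proposition~\ref{prop:mean} and \eqref{eq:loc}, $\sup_I|\Psi|\lesssim\tau^{-1/2+\eps}$. This proves the first two claims.

If $U$ is even, so are $g$ and $\gamma$, and $\gamma'(0)=0$. For $\alpha=0$ we have $\kappa_3\lesssim\delta$ and $\beta_\tau-\beta_\tau(0)\lesssim\delta$ on $I$. Hence $\Psi=\gamma-\Phi-\tau^{-1/2}\beta_\tau(0)$ satisfies $\sup_I|\Psi|\lesssim\tau^{-3/4+\eps}=o(\delta^2)$, and \eqref{eq:interp} gives the last claim.
\end{proof}

Denote the summands of $\bar V_N$ and of $\bar V^p_{n,m}(X)$ by $F_{ik}$ and $F^X_{ik}$, respectively, and let $\E_i:=\E[\,\cdot\,|\,\F_{s_i}]$. The first part of the next lemma is the central limit theorem of \cite{BT19}, in the stationary and stable form that we need.

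\begin{lemma}\label{lem:gauss}
Under \eqref{eq:A}, $Z_N$ converges in law, jointly with any fixed random vector measurable with respect to $\dot W$, to an independent $\mathcal N(0,v_p)$ variable. Moreover,
\[
\|\E_iF^X_{ik}-\Phi(\alpha)\|_2\lesssim K^{-3/2},\qquad\Big\|\frac1{mn}\sum_{i,k}\big(\E_iF^X_{ik}-\Phi(\alpha)\big)\Big\|_2=o\big((mn)^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G(r,x):=\int_0^{|r|\Delta_n}G(s,x)\,ds$. By Parseval's identity,
\[
\Cov(\Delta_{i+r}X(y+x),\Delta_iX(y))=\tfrac12\big(\mathcal G(r+1,x)-2\mathcal G(r,x)+\mathcal G(r-1,x)\big).
\]
Hence the variables $\chi_{ik}:=\Delta_iX(x_k)/(\varsigma\Delta_n^{1/4})$ are standard normal. Their correlations $\Gamma(|i-j|,k-l)$ are those in the definition of $v_p$ when $k=l$. Since $\partial_tG(t,x)\lesssim t^{-3/2}e^{-x^2/(4\vartheta t)}$, they satisfy
\[
\Gamma(r,l)\lesssim(1+r)^{-3/2}\exp\Big(-\frac{l^2n}{4\vartheta m^2(1+r)}\Big).
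\]
It follows that $\sum_l|\Gamma(r,l)|\lesssim(1+r)^{-1}$, that $\sum_l\Gamma(r,l)^2\lesssim(1+r)^{-5/2}$, and by dominated convergence that $\sum_r\sum_{l\ne0}\Gamma(r,l)^2\to0$. The function $|x|^p-\mu_p$ has Hermite rank two. Therefore $\Var(Z_N)\to v_p$, and the tail of the chaos expansion of $Z_N$ is small in $L^2$, uniformly in $N$. Let $\mathbf\Gamma$ be the $mn\times mn$ matrix of absolute correlations. In each fixed chaos, the squared norms of the non-trivial contractions of the kernel of $Z_N$ are $\lesssim(mn)^{-2}\operatorname{tr}(\mathbf\Gamma^4)\lesssim(\log n)^4/(mn)\to0$. A vector of multiple Wiener integrals with converging covariances and vanishing contractions is asymptotically normal \cite[Thms.~5.2.7 and 6.2.3]{NP}. We apply this to finitely many chaos components of $Z_N$ together with finitely many fixed elements of the first chaos, which are orthogonal to them. The first assertion follows.

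In each chaos, $\E_i$ restricts the kernel to times before $t_{i-K}$. Hence $\Cov(\E_iF^X_{ik},\E_jF^X_{jl})\lesssim\Cov(\E_i\chi_{ik},\E_j\chi_{jl})^2$. For $i\le j$, the semigroup property of $G$ gives
\[
\Cov(\E_i\chi_{ik},\E_j\chi_{jl})=\frac{-1}{2\varsigma^2\Delta_n^{1/2}}\int_{t_{i-1}}^{t_i}\!\int_{t_{j-1}}^{t_j}\partial_tG(t+t'-2t_{i-K},x_k-x_l)\,dt'dt=-\Gamma(j-i+2K-1,k-l).
\]
This proves the first bound, and shows that the square of the second norm is $\lesssim(mn)^{-1}\sum_{r\ge K}r^{-5/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The convergence of $Z_N$ is contained in Lemma~\ref{lem:gauss}. Since $\E[\bar V_N]=\Phi_\tau(\alpha)$, part (iii) follows from Proposition~\ref{prop:mean}. For (i) and (ii), let $H_{ik}:=F_{ik}-F^X_{ik}$. By the Markov property, $\E_iF_{ik}=\tilde g(\eta_{s_i}(z_k+\cdot))$, so that
\begin{equation}\label{eq:dec}
\bar V_N-\E[\bar V_N]=\frac{Z_N}{\sqrt{mn}}-\frac1{mn}\sum_{i,k}\big(\E_iF^X_{ik}-\Phi(\alpha)\big)+\frac1{mn}\sum_{i,k}\big(H_{ik}-\E_iH_{ik}\big)+M\big(\tilde g-\Phi_\tau(\alpha)\big).
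\end{equation}
The second term is negligible by Lemma~\ref{lem:gauss}.

\emph{Step 1: the third term.} By Proposition~\ref{prop:coupling}, the normalized increments of $X^N$ and $X$ are bounded in every $L^q$ and differ by $\OO(\tau^{-1/4}\log N)$ in $L^2$. Interpolation and H\"older's inequality give
\begin{equation}\label{eq:H}
\|H_{ik}\|_2\lesssim\tau^{-1/5}.
\end{equation}
Switch off the noise after time $s_i$ outside the cells $z_k-L,\dots,z_k+L$. By Lemma~\ref{lem:stab} and the Gaussian tails of $G$, this changes $H_{ik}$ by $\OO(\tau^{-\infty})$ in $L^2$. Given $\F_{s_i}$, the modified variables with indices $(i,k)$ and $(i,l)$ are independent unless $|z_k-z_l|\le2L$. For each $k$ there are $\lesssim L/\sqrt\tau$ such $l$. Furthermore, $H_{ik}-\E_iH_{ik}$ and $H_{jl}-\E_jH_{jl}$ are orthogonal if $|i-j|\ge K$. The variance of the third term in \eqref{eq:dec} is therefore
\[
\lesssim\frac1{mn}\,\frac{KL}{\sqrt\tau}\,\tau^{-2/5}\lesssim\frac{\tau^{5/24-2/5}}{mn}=o\Big(\frac1{mn}\Big).
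\]

\emph{Step 2: reduction of the last term to two polynomials.} By \eqref{eq:loc}, we may replace the last term by $M(g-\gamma(\alpha))$. Lemma~\ref{lem:gauss} and \eqref{eq:H} show that $\|g-\gamma(\alpha)\|_2\lesssim K^{-3/2}+\tau^{-1/5}\lesssim\tau^{-3/16}$. Define
\[
h_1^\ell:=\frac{S_\ell}{2\ell},\qquad h_2^\ell:=\frac1{2\ell(2\ell-1)}\sum_{y,z\in\Lambda_\ell,\ y\ne z}\bar\eta(y)\bar\eta(z).
\]
Then $\E_{\alpha'}[h^\ell_d]=(\alpha'-\alpha)^d$ and $\|h_d^\ell\|_2\lesssim\ell^{-d/2}$. Hence the $L$-local function
\[
g_3:=g-\gamma(\alpha)-\gamma'(\alpha)h^L_1-\tfrac12\gamma''(\alpha)h_2^L
\]
has rank at least three, and $\|g_3\|_2\lesssim\tau^{-3/16}$ by Corollary~\ref{cor:gamma}. Let $j_0\ge0$ be minimal with $2^{j_0}L\ge N$, and write
\begin{equation}\label{eq:tele}
g_3=(g_3-\Pi_Lg_3)+\sum_{j=0}^{j_0-1}\big(\Pi_{2^jL}g_3-\Pi_{2^{j+1}L}g_3\big)+\Pi_{2^{j_0}L}g_3 .
\end{equation}
Each of these $\OO(\log N)$ terms satisfies the assumption of Corollary~\ref{cor:M} for some $\ell\ge L$, and has norm $\lesssim(L/\ell)^{3/2}\|g_3\|_2$ by Lemma~\ref{lem:proj}(a). Using $1/m+\ell/N\le2\ell/(m\sqrt\tau)$ and $N=\sqrt{n\tau}$, we obtain
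\[
\|M(g_3)\|_2\lesssim\frac{L^{3/2}\,\tau^{-3/16}\log N}{N\sqrt m\,\tau^{1/4}}\lesssim\frac{\tau^{-1/16}\log N}{\sqrt{mn}} .
\]
We have shown that, with an error measured in $L^2$,
\begin{equation}\label{eq:exp}
\bar V_N-\E[\bar V_N]=\frac{Z_N}{\sqrt{mn}}+\gamma'(\alpha)M(h^L_1)+\tfrac12\gamma''(\alpha)M(h_2^L)+o\big((mn)^{-1/2}\big).
\end{equation}

\emph{Step 3: passage to macroscopic blocks.} By exchangeability, $\Pi_{\ell'}(h^\ell_d-h^{\ell'}_d)=0$ for $\ell\le\ell'$. Let $L\le b\le N$. We pass from $L$ to $b$ by doubling the scale, with a possibly shorter last step, and apply Corollary~\ref{cor:M} at each step. This gives
\begin{equation}\label{eq:blocks}
\|M(h_1^L-h_1^b)\|_2\lesssim\frac{\sqrt{b/N}}{\sqrt N},\qquad\|M(h_2^L-h_2^b)\|_2\lesssim\frac{\sqrt{b/N}}{N}+\frac{\log N}{N\sqrt m}.
\end{equation}
The last term equals $\tau^{-1/2}(mn)^{-1/2}\log N=o((mn)^{-1/2})$. Taking $b=N$, or using $\|M(h)\|_2\le\|h\|_2$ directly if $L>N$, we find
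\begin{equation}\label{eq:sizes}
\|M(h_1^L)\|_2\lesssim\frac1{\sqrt N},\qquad\|M(h^L_2)\|_2\lesssim\frac1N+\frac{\log N}{N\sqrt m}.
\end{equation}
Since $\gamma''(\alpha)\lesssim N^{1/3}$, the quadratic term in \eqref{eq:exp} is always $o(N^{-1/2})$. For later use we note the consequence
\begin{equation}\label{eq:L2}
\|\bar V_N-\E[\bar V_N]\|_2\lesssim(mn)^{-1/2}+N^{-1/2}.
\end{equation}

Passing to subsequences, we may assume that either $n\le\sqrt N$ or $n>\sqrt N$ for all $N$. In the first case $mn=o(N)$, and (i) and (ii) follow from \eqref{eq:exp}, \eqref{eq:sizes} and Corollary~\ref{cor:gamma}. In the second case $\tau\le N^{3/2}$, so that $K/n\to0$ and $L/N\to0$. Fix $\delta\in(0,1)$ and let $b:=\lfloor\delta N\rfloor$. The sum $S_b$ is a spatial increment of the chain. By Proposition~\ref{prop:coupling} and the law of large numbers for $\sum_{z\in\Lambda_b}\bar\eta(z)^2$, the differences
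\[
\sqrt N\,h_1^b\big(\eta_{s_i}(z_k+\cdot)\big)-\nabla_\delta X_{t_{i-K}}(x_k),\qquad N\,h_2^b\big(\eta_{s_i}(z_k+\cdot)\big)-\Big(\big(\nabla_\delta X_{t_{i-K}}(x_k)\big)^2-\frac{\kappa_2}{2\delta}\Big)
\]
tend to zero in $L^1$, uniformly in $i$ and $k$. As $X$ is $L^2$-continuous, $\sqrt NM(h_1^b)$ and $NM(h_2^b)$ converge in $L^1$ to the two integrals in \eqref{eq:A12}, the second with $\varpi(dx)$ in place of $dx$. We let $N\to\infty$ and then $\delta\downarrow0$. In view of \eqref{eq:blocks}, we obtain
\[
M(h_1^L)=\frac{A_1}{\sqrt N}+o_\P\Big(\frac1{\sqrt N}\Big),\qquad M(h_2^L)=\frac{A_2}N+o_\P\Big(\frac1N+\frac1{\sqrt{mn}}\Big),
\]
the latter if $m\to\infty$. For constant $m$, it holds by \eqref{eq:sizes}, because then $1/N=o((mn)^{-1/2})$. Inserting these relations, Corollary~\ref{cor:gamma} and \eqref{eq:der} into \eqref{eq:exp} proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
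Along subsequences we may assume that $m$ is constant or tends to infinity, and that $mn/N\to c\in[0,\infty]$. If $c<\infty$, the left-hand side of \eqref{eq:clt} converges in law to $Z+\sqrt c\,\Phi'(\alpha)A_1$, whose variance equals $v_p$ only for $c=0$. If $c=\infty$, it is not tight under any deterministic centring. Hence $c=0$ is sufficient for \eqref{eq:clt}, and is necessary for every choice of the centring. The claims about $\Phi(\alpha)$ follow from Theorem~\ref{thm:main}(iii) and $\sqrt{mn}\sqrt n/N\le mn/N$. Part (ii) follows in the same way from Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

We begin with the two lemmas, on which the propositions rely. Let $\psi(u):=\log\E[e^{u\bar\eta(0)}]$. The Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities give $1/\sup U''\le\psi''\le1/\inf U''$ on $\R$. In particular, $\psi\ge0$ on $\R$, and the variables $S_\ell/\sqrt\ell$ are uniformly sub-Gaussian.

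\subsection{Proof of Lemma~\ref{lem:stab}}
Write $\nabla f(z):=f(z+1)-f(z)$, $b:=B-B'$ and $y:=Y-Y'-b$. Then $\partial_sy(z)=\frac12(Q(z)-Q(z-1))$, where $Q=\mathfrak a\nabla(y+b)$ for some coefficients $\mathfrak a_s(z)\in[\inf U'',\sup U'']$. For $w(z):=e^{-|z|/\sqrt t}$, summation by parts gives
\begin{equation}\label{eq:energy}
\frac d{ds}\sum_zw(z)y(z)^2=-\sum_zQ(z)\big(w(z+1)\nabla y(z)+y(z)\nabla w(z)\big).
\end{equation}
We have $w(z+1)\asymp w(z)$ and $\nabla w\lesssim t^{-1/2}w$. By Young's inequality, the negative term $-\mathfrak a\,w(z+1)(\nabla y)^2$ absorbs the factors $\nabla y$ in all other terms. The right-hand side is thus at most $Ct^{-1}\sum wy^2+C\sum wb^2$, and Gronwall's inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:proj}}
(a) We may assume that $\ell/L$ exceeds a large constant. Let $f_j$ be the density of a sum of $j$ independent copies of $\bar\eta(0)$, and let $f^u_j(y):=e^{uy-j\psi(u)}f_j(y)$. On $\{S_\ell=y\}$ we have $\Pi_\ell g=\E[g\,k_y(S_L)]$, where, for any $u\in\R$,
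\[
k_y(s):=\frac{f_{2\ell-2L}(y-s)}{f_{2\ell}(y)}=e^{us-2L\psi(u)}\,\frac{f^u_{2\ell-2L}(y-s)}{f^u_{2\ell}(y)}.
\]
Choose $u$ with $2\ell\psi'(u)=y$. Then $u\lesssim|y|/\ell$, and $y$ is the mean of $f^u_{2\ell}$. The densities $f^u_j$ are log-concave with variance of order $j$. A log-concave density with variance one is bounded by $1$ and is at least $1/8$ at its mean \cite[Lemma~5.5]{LV}. Hence $1/f^u_{2\ell}(y)\lesssim\sqrt\ell$ and, by unimodality, $\int|(f_j^u)'|=2\sup f^u_j\lesssim j^{-1/2}$. Writing $f^u_j$ as a convolution of $i+1$ blocks of comparable length and differentiating $i$ of them, we get $(f^u_j)^{(i)}\lesssim j^{-(i+1)/2}$ for $i\le3$ and $j\ge4$. Consequently,
\[
k_y^{(d)}(s)\lesssim(|u|+\ell^{-1/2})^d\,e^{|us|}.
\]
By the rank condition, we may subtract from $k_y$ its Taylor polynomial of degree $d-1$ at zero. With $x:=y/\sqrt\ell$, the Cauchy--Schwarz inequality yields
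\[
|\E[g\,k_y(S_L)]|\lesssim\|g\|_2\,(|u|+\ell^{-1/2})^d\,\big\|S_L^d\,e^{|uS_L|}\big\|_2\lesssim\|g\|_2\Big(\frac L\ell\Big)^{d/2}(1+|x|)^d\,e^{CLx^2/\ell}.
\]
Since $S_\ell/\sqrt\ell$ is sub-Gaussian and $L/\ell$ is small, (a) follows.

(b) Each site lies in $\lesssim1+\ell/D$ of the boxes $z+\Lambda_\ell$ with $a(z)\ne0$, and translates of $g$ on disjoint boxes are independent. This gives the first bound. Given $S_\ell$ and the slopes outside $\Lambda_\ell$, the law of the slopes in $\Lambda_\ell$ is uniformly log-concave on a hyperplane. The Brascamp--Lieb inequality and the discrete Poincar\'e inequality on a path of length $2\ell$ bound the expected conditional variance of $f$ by $C\ell^2\sum_{|y|<\ell}\|\partial_yf\|_2^2$. If $\Pi_\ell g=0$, it follows that
\[
|\langle f,g(\eta(z+\cdot))\rangle|\lesssim\ell\,\|g\|_2\Big(\sum_{|y-z|<\ell}\|\partial_yf\|_2^2\Big)^{1/2}.
\]
Multiply by $|a(z)|$, sum over $z$ and use the Cauchy--Schwarz inequality.\qed

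\subsection{Proof of Proposition~\ref{prop:coupling}}
For the moments we use the forward--backward argument of Lyons and Zheng \cite{LZ}. Let $\ell:=\lceil\sqrt t\rceil$ and $I:=\ell^{-1}\sum_{0\le z<\ell}(Y_t(z)-Y_0(z))$. Let $I'$ be the drift part of $I$, which is the time integral of a function of $\eta_s$. By reversibility, $(I,I')$ and $(-I,I')$ have the same law. Thus both $I-I'$ and $I+I'$ are $\mathcal N(0,t/\ell)$, and $\|I\|_q\lesssim t^{1/4}$. The difference $I-J_t$ is the increment over $[0,t]$ of a linear combination of fewer than $\ell$ centred slopes with coefficients in $[0,1]$. Hence $\|I-J_t\|_q\lesssim\sqrt\ell$, and the first claim follows.

Let $P_s$ be the lattice heat kernel, with Fourier transform $e^{-s\phi(k)}$ for $\phi(k):=\vartheta(1-\cos k)$. Put $a_s(y):=\frac12(P_s(y)-P_s(y+1))$. Fourier inversion and the unimodality of $P_s$ give
\begin{equation}\label{eq:kernel}
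|P_s|_2^2+|a_s|_1\lesssim(1+s)^{-1/2},\qquad|a_s|_\infty\lesssim(1+s)^{-1},\qquad|a_s|_2^2\lesssim(1+s)^{-3/2}.
\end{equation}
Define $R(\eta):=U'(\eta(0))-\lambda-\vartheta\bar\eta(0)$ and $\bar Y_t(z):=Y_t(z)-\alpha z$. For $t\ge t_*$, variation of constants in \eqref{eq:chain} yields
\begin{equation}\label{eq:mild}
\bar Y_t(z)=\sum_yP_{t-t_*}(y)\bar Y_{t_*}(z+y)+\int_{t_*}^t\sum_yP_{t-s}(y)\,dB_s(z+y)+\int_{t_*}^t(a_{t-s}\star R)\big(\eta_s(z+\cdot)\big)\,ds.
\end{equation}
Since $\E_{\alpha'}[U'(\eta(0))]=\lambda(\alpha')$, the function $R-\frac12\vartheta'h_2^1$ has rank at least three, while $h_2^1$ has rank at least two. By Lemma~\ref{lem:proj}(a) and \eqref{eq:der}, $\|\Pi_\ell R\|_2\lesssim|\kappa_3|\ell^{-1}+\ell^{-3/2}$. We decompose $R$ as in \eqref{eq:tele}, from scale one up to a scale of order $\ell$, and apply Lemma~\ref{lem:proj}(b) with $D=1$. Bounding the number of scales by $C\ell^{1/4}$, we obtain
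\begin{equation}\label{eq:BG}
|\langle f,a\star R\rangle|\lesssim|a|_2\big(|\kappa_3|\ell^{1/2}+\ell^{1/4}\big)\big(\EE_0(f)+\ell^{-2}\|f\|_2^2\big)^{1/2}
\end{equation}
for all real $\ell\ge1$. For $0<\ell<1$ this is true as well, because $\|a\star R\|_2\lesssim|a|_2$.

On an interval $I$ of length $\ell^2$, the integral operator with kernel $e^{-x|s-s'|}$, $x\ge0$, has norm at most $\min(\ell^2,2/x)\le3/(x+\ell^{-2})$. The spectral theorem and \eqref{eq:BG} therefore give
\[
\Big\|\int_I(a_{t-s}\star R)(\eta_s)\,ds\Big\|_2^2\le3\int_I\sup_f\frac{|\langle f,a_{t-s}\star R\rangle|^2}{\EE_0(f)+\ell^{-2}\|f\|_2^2}\,ds\lesssim\ell\int_I|a_{t-s}|_2^2\,ds.
\]
By \eqref{eq:kernel}, this is bounded by a constant if $t-s$ ranges over $[0,1]$ or over part of a dyadic interval $[2^j,2^{j+1}]$. For $t_*=-N^4$ and $|t|\le2N^2$, the last term in \eqref{eq:mild} is thus $\OO(\log N)$ in $L^2$.

Let also $|z|\le2N+1$. The values of the first term in \eqref{eq:mild} at $(t,z)$ and at $(0,0)$ differ by a centred variable with variance
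\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{|e^{\ii kz-(t+N^4)\phi(k)}-e^{-N^4\phi(k)}|^2}{2\phi(k)}\,dk\lesssim z^2N^{-2}+t^2N^{-6}\lesssim1 .
\]
The same integral over $\R$, with $\vartheta k^2/2$ in place of $\phi(k)$ and real $z$, is the variance of the contribution to $N^{1/2}X_{t/N^2}(z/N)$ of the noise before the starting time. It obeys the same bound. Finally, the second term in \eqref{eq:mild} and its counterpart for $X$ are Wiener integrals with respect to the same noise. By the local limit theorem in its $L^2$ form, the variance of their difference is at most
\[
\int_0^\infty\!\!\int_\R\big|P_s(\lfloor y\rfloor-\lfloor z\rfloor)-G(s,y-z)\big|^2\,dy\,ds\lesssim\int_0^\infty\min(s^{-1/2},s^{-3/2})\,ds<\infty .
\]
Dividing by $N^{1/2}$ proves the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:mean}}
We first show that, for large $t$ and $|\zeta|\le t^{1/8}$,
\begin{equation}\label{eq:cf}
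\E\big[e^{\ii\zeta J_t/t^{1/4}}\big]=e^{-\varsigma^2\zeta^2/2}\Big(1+\frac{\kappa_4q_t}t\,\zeta^4\Big)+\OO\Big(\zeta^2(1+|\zeta|)^6\,t^{-1/2}\big(\kappa_3^2+t^{-1/4}\big)\Big),
\end{equation}
where $q_t/\sqrt t$ is bounded and Lipschitz in $\vartheta$, uniformly in $t$. Let $\xi:=\zeta t^{-1/4}$ and $T_s:=T_s^\xi$. We approximate $T_s1$ by its analogue for the harmonic chain,
\[
u_s:=\omega_s\exp\Big(-\frac{\xi^2}2\int_0^s|P_r|_2^2\,dr\Big),\qquad\omega_s:=\exp\Big(\ii\xi\sum_yc_s(y)\bar\eta(y)\Big),\qquad c_s(y):=\sum_{z>y}P_s(z)-\one_{\{y<0\}}.
\]
Note that $\sum_yc_s(y)\bar\eta(y)=\sum_zP_s(z)\bar Y(z)-\bar Y(0)$. Moreover, $c_0=0$, $|c_s|_\infty\le\frac12$, $|c_s|_1\lesssim\sqrt s$ and $\partial_sc_s=\vartheta a_s$. It\^o's formula for $s\mapsto e^{\ii\xi J_s}u_{t-s}(\eta_s)$ gives
\[
T_t1=u_t+\int_0^tT_{t-s}e_s\,ds,\qquad e_s:=\ii\xi\,u_s\,(a_s\star R).
\]
Since $T_s$ is self-adjoint, we can use this identity twice:
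\begin{align}
\E[e^{\ii\xi J_t}]&=\langle1,u_t\rangle+\int_0^t\langle T_{t-s}1,e_s\rangle\,ds\nonumber\\
&=\langle1,u_t\rangle+\int_0^t\langle u_{t-s},e_s\rangle\,ds+\iint_{s+s'\le t}\langle e_{s'},T_{t-s-s'}e_s\rangle\,ds\,ds'.\label{eq:duhamel}
\end{align}
The first two terms are expectations under a product measure, and the third is quadratic in $e$.

\emph{The explicit terms.} Let $b:=c_s-c_{t-s}$. By Parseval's identity,
\[
\int_0^s|P_r|_2^2\,dr+\int_0^{t-s}|P_r|^2_2\,dr+\kappa_2|b|_2^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-e^{-t\phi(k)}}{\phi(k)}\,dk=te^{-\vartheta t}(I_0+I_1)(\vartheta t),
\]
with the modified Bessel functions $I_0$ and $I_1$. This equals $\varsigma^2\sqrt t+\OO(t^{-1/2})$. Both $b$ and $a_s$ are odd under the reflection $y\mapsto-1-y$. Hence the odd cumulants cancel in $\sum_y\psi(\ii\xi b(y))$, and
\[
\langle u_{t-s},u_s\rangle=\exp\Big(-\frac{\varsigma^2\zeta^2}2+\frac{\kappa_4\xi^4}{24}\sum_yb(y)^4+\OO\Big(\frac{\zeta^2+\zeta^6}t\Big)\Big),\qquad\xi^4\sum_yb(y)^4\lesssim\frac{\zeta^4}{\sqrt t}\le1 .
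\]
For $s=t$ this is $\langle1,u_t\rangle$. Integration by parts gives $\E[R\,e^{\ii x\bar\eta(0)}]=(\ii x-\vartheta\psi'(\ii x))e^{\psi(\ii x)}$ for small $x$, and the odd part of $\ii x-\vartheta\psi'(\ii x)$ is $\ii\vartheta\kappa_4x^3/6+\OO(|x|^5)$. The even part cancels by the reflection symmetry, so that
\[
\langle u_{t-s},e_s\rangle=\langle u_{t-s},u_s\rangle\Big(-\frac{\vartheta\kappa_4\xi^4}6\sum_ya_s(y)b(y)^3+\OO\big(\xi^6|a_s|_1\big)\Big).
\]
By \eqref{eq:kernel}, the first two terms in \eqref{eq:duhamel} thus equal the main term in \eqref{eq:cf} up to $\OO(\zeta^2(1+|\zeta|)^6/t)$, with
\[
q_t:=\frac1{24}\sum_yc_t(y)^4-\frac\vartheta6\int_0^t\sum_ya_s(y)\big(c_s(y)-c_{t-s}(y)\big)^3\,ds .
\]
This quantity depends on $(\vartheta,t)$ only through $\vartheta t$. We have $q_0=0$ and, again by \eqref{eq:kernel},
\[
\partial_tq_t=\frac{\vartheta^2}2\int_0^t\sum_ya_s(y)a_{t-s}(y)b(y)^2\,ds\lesssim\int_0^{t/2}|a_s|_1|a_{t-s}|_\infty\,ds\lesssim t^{-1/2}.
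\]
Hence $q_t/\sqrt t$ is bounded and Lipschitz in $\vartheta$, as claimed.

\emph{The quadratic term.} Let $r:=t-s-s'$ and $f:=T_{r/2}f_0$ with $\|f_0\|_2=1$. Then $\|f\|_2\le1$ and $\EE_\xi(f)\le1/r$. Since $\partial_z\omega_s=\ii\xi(P_s(z)-\one_{\{z=0\}})\omega_s$, we have
\[
\EE_0(f\bar\omega_s)\le2\EE_\xi(f)+\xi^2|P_s|_2^2\|f\|_2^2\lesssim r^{-1}+\xi^2s^{-1/2}=:\ell^{-2}.
\]
As $|\langle f,e_s\rangle|\le|\xi|\,|\langle f\bar\omega_s,a_s\star R\rangle|$, we may apply \eqref{eq:BG} with this $\ell$ and take the supremum over $f_0$. Using $\ell^{-2}\le t^{-1}(1+\zeta^2)(r/t)^{-1}(s/t)^{-1/2}$, we obtain
\[
\|T_{r/2}e_s\|_2\lesssim|\xi|s^{-3/4}\big(|\kappa_3|\ell^{-1/2}+\ell^{-3/4}\big)\lesssim\frac{|\xi|(1+|\zeta|)}t\big(|\kappa_3|+t^{-1/8}\big)\Big(\frac st\Big)^{-15/16}\Big(\frac rt\Big)^{-3/8}.
\]
The integrand in the last term of \eqref{eq:duhamel} is bounded by $\|T_{r/2}e_s\|_2\|T_{r/2}e_{s'}\|_2$, and $(xx')^{-15/16}(1-x-x')^{-3/4}$ is integrable over the unit simplex. This term is therefore $\lesssim\xi^2(1+|\zeta|)^2(\kappa_3^2+t^{-1/4})$, which proves \eqref{eq:cf}. Comparing the terms of order $\zeta^2$ as $\zeta\to0$ gives the proposition for $p=2$, with $\beta_t=0$ and $\eps=0$.

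\emph{Large frequencies.} Fix a small $\eps>0$. Let $\ell:=\lceil t^{1/2+\eps}\rceil$ and $\bar B:=(2\ell+1)^{-1}\sum_{|z|\le\ell}B_t(z)$, with $B_0=0$. The paths $B^\circ_s(z):=B_s(z)-\one_{\{|z|\le\ell\}}\frac st\bar B$, $s\le t$, are independent of $\bar B$. Let $J_t^\circ$ be the displacement in the chain driven by $B^\circ$. Adding $\frac st\bar B$ to $B_s^\circ(z)$ for \emph{all} $z$ translates that chain rigidly, and produces driving paths which agree with $B$ for $|z|\le\ell$. By Lemma~\ref{lem:stab}, $\|J_t-J^\circ_t-\bar B\|_2=\OO(t^{-\infty})$. Since $\bar B\sim\mathcal N(0,t/(2\ell+1))$ is independent of $J^\circ_t$, it follows that
\begin{equation}\label{eq:decay}
\E\big[e^{\ii\zeta J_t/t^{1/4}}\big]=\OO(t^{-\infty})\qquad\text{uniformly for }t^\eps\le|\zeta|\le t^2 .
\end{equation}

\emph{Fourier inversion.} Let $f_t(x):=|x|^p\chi(x/t^\eps)$, where $\chi\in C^\infty_c(\R)$ equals one on $[-1,1]$. By the moment bound in Proposition~\ref{prop:coupling}, $\Phi_t(\alpha)=\E[f_t(J_t/t^{1/4})]+\OO(t^{-\infty})$. As $p\ge1$, the second derivative of $f_t$ is a finite measure, and its Fourier transform satisfies $\hat f_t(\zeta)\lesssim t^{(p+1)\eps}(1+\zeta^2)^{-1}$. In the inversion formula we use \eqref{eq:cf} for $|\zeta|\le t^\eps$, then \eqref{eq:decay}, and the trivial bound for $|\zeta|>t^2$. The main term of \eqref{eq:cf} is the characteristic function of the signed measure with density $1+\kappa_4q_tt^{-1}\varsigma^{-4}H_4(x/\varsigma)$ with respect to $\mathcal N(0,\varsigma^2)$, where $H_4(x)=x^4-6x^2+3$. For this measure both truncations cause errors $\OO(t^{-\infty})$. Since $\mu_{p+4}-6\mu_{p+2}+3\mu_p=p(p-2)\mu_p$, the assertion follows, with $(p+9)\eps$ in place of $\eps$ and
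\[
\beta_t:=p(p-2)\,\kappa_4\,\varsigma^{-4}\,\Phi\,q_t/\sqrt t.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
For $p=2$, $m=1$ and $n=N$, the bound \eqref{eq:L2} and Theorem~\ref{thm:main}(iii) give $\|\bar V_N-\sqrt{2/(\pi\vartheta)}\|_2\lesssim N^{-1/2}$. This proves the second assertion.

For the first, let $\alpha':=\alpha+\delta$ with $\delta:=c_0N^{-1/2}$ and $0<c_0\le1$. We show that the total variation distance between the laws of the record under $\nu_\alpha$ and $\nu_{\alpha'}$ is $\lesssim c_0$. Let $\tilde\nu$ be the product measure which has the marginals of $\nu_\alpha$ in $\Lambda_{2N}$ and those of $\nu_{\alpha'}$ outside. The relative entropy of the two marginals is $\lesssim\delta^2$. By Pinsker's inequality, $\tilde\nu$ and $\nu_{\alpha'}$ are at distance $\lesssim c_0$. It remains to compare the records for the initial laws $\nu_\alpha$ and $\tilde\nu$. We do this by a coupling with a feedback drift, in the spirit of \cite{HMS}.

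Couple $\eta_0\sim\nu_\alpha$ and $\tilde\eta_0\sim\tilde\nu$ such that they agree in $\Lambda_{2N}$ and $\|\tilde\eta_0(z)-\eta_0(z)\|_2\lesssim\delta$ for all $z$. This is possible by Talagrand's inequality, which bounds the squared quadratic Wasserstein distance to a uniformly log-concave law by a multiple of the relative entropy \cite{OV}. Set $Y_0(0)=\tilde Y_0(0)=0$ and $d(z):=|z|-N$. Define $\tilde Y_t(z):=Y_t(z)$ for $|z|\le N$. For $|z|>N$, let $\tilde Y$ solve \eqref{eq:chain} with the same Brownian motions as $Y$ and with the additional drift
\[
b_t(z):=-C_0\,d(z)^{-2}\,y_t(z)\one_{\{d(z)\le N\}},\qquad y:=\tilde Y-Y .
\]
Then $\tilde Y$ solves \eqref{eq:chain} on all of $\Z$ with driving paths $B+\int_0^\cdot b_t\,dt$, where $b_t(z)=0$ for $|z|<N$ and $b_t(\pm N)\lesssim|y_t(\pm(N+1))|$. On $\{|z|>N\}$ we use the weight $w:=d^{-2}e^{-d/N}$. Its neighbouring values are comparable and differ by $\lesssim(d^{-1}+N^{-1})w$. Since $y(\pm N)=0$, the computation \eqref{eq:energy} gives, with $C$ independent of $C_0$,
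\[
\frac d{dt}\sum_{|z|>N}wy^2\le C\sum_{|z|>N}(d^{-2}+N^{-2})\,wy^2-2C_0\sum_{1\le d(z)\le N}d^{-2}wy^2 .
\]
Choose $2C_0=C+1$. Gronwall's inequality on $[0,N^2]$ then yields
\[
\E\int_0^{N^2}|b_t|_2^2\,dt\lesssim\E\int_0^{N^2}\!\!\sum_{1\le d(z)\le N}d^{-2}wy_t^2\,dt\lesssim\sum_{|z|>2N}w(z)\,\E[y_0(z)^2]\lesssim\delta^2\sum_{|z|>2N}w(z)z^2\lesssim c_0^2 .
\]
By Girsanov's theorem, the relative entropy of the law of $(\tilde\eta_0,B+\int_0^\cdot b_t\,dt)$ with respect to that of $(\tilde\eta_0,B)$ is at most half the left-hand side. The records of $\tilde Y$ and $Y$ coincide, so Pinsker's inequality gives the claimed bound.

Now fix $c_0$ so small that the distance is at most $1/2$. By \eqref{eq:der}, $\vartheta'(\alpha)\ne0$, and hence $|\vartheta(\alpha')-\vartheta(\alpha)|\ge2cN^{-1/2}$ for some $c>0$ and all large $N$. The events $\{|\hat\vartheta-\vartheta(\alpha)|<cN^{-1/2}\}$ and $\{|\hat\vartheta-\vartheta(\alpha')|<cN^{-1/2}\}$ are then disjoint. Their probabilities under $\P_\alpha$ and $\P_{\alpha'}$, respectively, add up to at most $3/2$, so one of them is at most $3/4$.\qed

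\end{document}
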